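\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KD}{\mathbb{K}_D}
\newcommand{\KH}{\mathbb{K}_H}
\newcommand{\Ksc}{\mathbb{K}_{sc}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\DoA}{\mathit{DoA}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}

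\begin{document}

\title{Hidden Multi-stage Moving Target Defense in the DC Model: Exact Detection Capability from Two Stages On, and a Condition for Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-stage moving target defense (MMTD) can expose every persistent false data injection (FDI) attack on a fully equipped power grid exactly when the grid has no single-line cut. This theorem does not give the number of stages needed, and its schemes may change the power flows and so warn the attacker. This paper strengthens it to hidden MMTD, in which no stage changes any flow. We work in the noiseless DC model with a flow meter on every line. We assume that equipped lines carry nonzero flow and that the attack vector is the same in all stages. For any topology, device deployment and finite set of operating points, we prove a min-max formula for the smallest dimension of the attack space, provided that at least two stages are run at each operating point. The formula can fail for one stage. Under the same conditions, a deterministic polynomial-time search finds an optimal strategy and a certificate of optimality. We also prove that, for a fully equipped grid without parallel lines and almost every pair of operating points, a complete hidden MMTD exists exactly when there is no single-line cut. If the grid is 3-connected, five stages suffice.
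\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{alse} data injection (FDI) attacks corrupt power system state estimation (SE) without raising the residual that bad data detection (BDD) monitors \cite{liu}. Moving target defense (MTD) counters them by changing line reactances with distributed flexible AC transmission system (D-FACTS) devices. Wang \textit{et al.} \cite{mmtd} showed that a sequence of such changes, called multi-stage MTD (MMTD), is much stronger than a single one. Their main theorem says that a fully equipped grid can be cleared of all stealthy attacks if and only if it has no single-line cut. In that case, a deployment suffices if and only if it contains a spanning tree. Two problems remain.

1) \textbf{The attacker can see the defense.} A change of reactances generally changes the metered flows, and \cite{mmtd} leaves this issue to future work. A hidden MTD keeps the flows fixed, but at a single operating point it is never complete \cite{tian}.

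2) \textbf{The effect of a given number of hidden stages is undetermined.} Later work \cite{mhmtd} studies the maximum capability of hidden MTD and reaches it with several stages. An operator also needs to know what $k$ stages can achieve with the installed devices and the actual loads. To our knowledge, no exact answer has been given.

We address both problems in the noiseless, flow-metered DC model of \cite{mmtd}. Throughout, the attack persists across the stages and equipped lines carry nonzero flow. The contributions are the following.
\begin{itemize}
\item We determine the best detection capability of hidden MMTD with at least two stages per operating point, for every topology, deployment and choice of operating points (Theorem~\ref{th:main}). The restriction to two or more stages cannot be removed (Proposition~\ref{pr:one}).
\item We characterize complete hidden MMTD at two suitably non-proportional operating points (Theorem~\ref{th:complete}). Under full deployment the condition is the same as in \cite{mmtd}, although no flow is disturbed. For fully equipped 3-connected grids with distinct bus angles, five stages suffice (Corollary~\ref{co:conn}).
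\item We give a deterministic polynomial-time search that attains the value in Theorem~\ref{th:main} and certifies it (Theorem~\ref{th:alg}).
\end{itemize}

Section~\ref{s:pre} gives the model and earlier work, and Section~\ref{s:idea} explains the idea on a small case. Section~\ref{s:cap} derives the detection capability. Section~\ref{s:impl} presents the search, Section~\ref{s:ex} works out examples, and Section~\ref{s:con} concludes.

\section{Preliminaries}\label{s:pre}
This section fixes the model and then reviews the closest results.

\subsection{FDI Attacks against State Estimation}
The grid is a connected graph $\mathcal G=(\cV,\mathcal E)$ with $n+1$ buses, $m$ lines and no self-loops. Let $\mb A\in\R^{m\times(n+1)}$ be its signed incidence matrix and $\cC=\col(\mb A)$ its cut space. The cycle space is $\cC^\perp$. A \emph{single-line cut} is a line whose removal disconnects $\mathcal G$, or equivalently a line whose unit vector lies in $\cC$. These lines form the set $\Ksc$. The \emph{blocks} of a graph partition its lines, two lines being in the same block when they lie on a common cycle. We write $\circ$ for the entrywise product and $\mb y|_F$ for the restriction of $\mb y$ to a line set $F$.

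With reactances $\mb X=\diag(x_1,\dots,x_m)$, $x_l>0$, and bus angles $\bth$, the measured flows are $\mb z=\mb H\bth$, where $\mb H=\mb X^{-1}\mb A$. An attack replaces $\mb z$ by $\mb z+\mb a$. Without noise, it passes BDD exactly when $\mb a\in\col(\mb H)$ \cite{liu}, that is, when $\mb X\mb a\in\cC$.

Let $\mb X_0$ and $\mb H_0$ describe the base setting. The attacker chooses $\mb a$ from a subspace $\cU\subseteq\col(\mb H_0)$. The model of \cite{mmtd} has $\cU=\col(\mb H_0)$. A smaller $\cU$ can express protected meters.

\subsection{Moving Target Defense}
Let $\KD$ be the set of equipped lines, and fix $0<\tau<1$. A \emph{scheme} $\mb X$ satisfies $|x_l-x_{0,l}|\le\tau x_{0,l}$ on $\KD$ and $x_l=x_{0,l}$ elsewhere. An MMTD runs schemes $\mb X_1,\dots,\mb X_k$ in turn. As in \cite{mmtd}, the vector $\mb a$ is the same in all stages, so the attack space is
\[
\cU\cap\col(\mb H_1)\cap\dots\cap\col(\mb H_k).
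\]
Its dimension is denoted by $\DoA$. The MMTD is \emph{complete} if $\DoA=0$.

An \emph{operating point} is a base flow vector $\mb z\in\col(\mb H_0)$. Following \cite{tian}, a scheme is \emph{hidden} at $\mb z$ if the same bus injections still produce the flows $\mb z$. The flows are determined by the injections and the loop law, so this means $\mb X\mb z\in\cC$.

\subsection{Related Work}
Wang \textit{et al.} \cite{mmtd} found the supremum of detection capability for an unlimited number of unrestricted stages, and approached the least number of stages with a greedy heuristic. Tian \textit{et al.} \cite{tian} introduced hidden MTD and proved its incompleteness. Zhang \textit{et al.} \cite{zhang} showed that a hidden scheme may be exposed when the flows change, and used meter protection to prevent this. Liu and Wu \cite{liuwu} designed deployments for one hidden stage. The closest work is \cite{mhmtd}. According to its abstract, it analyzes the maximum capability of hidden MTD by graph theory, describes the space of hidden schemes, and selects several of them to maximize detection. We therefore claim no novelty for multi-stage hidden MTD as such, for the parametrization in Lemma~\ref{le:par}, or for the limiting capability at one operating point.

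Our problem is also related to rigidity theory. Under full deployment, with one operating point and $\cU=\col(\mb H_0)$, the equations of Lemma~\ref{le:par} describe parallel redrawings of a graph. Whiteley \cite{whiteley} determined their dimension when all coordinates are generic. Lov\'asz and Yemini \cite{ly} and Tanigawa \cite{tanigawa} derived partition formulas of this type by Dilworth truncation. Bernstein \cite{bernstein} and Antolini \textit{et al.} \cite{adt} treated the entrywise product of two linear spaces, again at generic points. These results do not cover our setting, because the operating points and the subspace $\cU$ are prescribed and need not be generic. Lemma~\ref{le:two} is the new step that handles this. Our proofs do not use the rigidity theorems.

\section{Basic Idea of Hidden MMTD}\label{s:idea}
This section shows on three buses that hiddenness and completeness are compatible.

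\subsection{Case Study}
Take a triangle with unit reactances and lines oriented around the loop, and let $\KD=\{1,2\}$. The initial attack space is given by $a_1+a_2+a_3=0$.

At $\mb z^1=(1,1,-2)^{\mathsf T}$, the reactances $(1.1,0.9,1)$ are hidden. They reduce the attack space to the multiples of $\mb z^1$. No scheme hidden at $\mb z^1$ can do more, since hiddenness itself says that $\mb z^1\in\col(\mb H)$.

Suppose that the loads later move the base flows to $\mb z^2=(1,2,-3)^{\mathsf T}$. Now the reactances $(1.1,0.95,1)$ are hidden. They expose the attack $\mb z^1$, because $1.1+0.95-2\ne0$. Every persistent attack has been detected, and neither stage has changed a flow.

\subsection{Framework of Hidden MMTD}
\begin{definition}
Let $\mb z^1,\dots,\mb z^q$ be operating points. A \emph{hidden MMTD} of type $(k_1,\dots,k_q)$ consists of $k_j$ schemes hidden at $\mb z^j$, for each $j$. We put $k=\sum_jk_j$ and let $j(i)$ be the index of the operating point of stage $i$. The least $\DoA$ over all hidden MMTDs of this type is $\DoA^*(k_1,\dots,k_q)$.
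\end{definition}

\begin{assumption}\label{as}
$z^j_l\ne0$ for all $j$ and all $l\in\KD$.
\end{assumption}

This assumption is in force from now on. It costs nothing on single-line cuts, since the flow on such a line can be replaced by any number without changing which schemes are hidden. We answer two questions.

1) What is $\DoA^*$, and when is it zero?

2) How can an optimal strategy be computed?

\section{Detection Capability of Hidden MMTD}\label{s:cap}
We first express $\DoA$ as the dimension of a kernel and bound it from below. We then show that the bound is attained, and draw the consequences for completeness and topology.

\subsection{The Metric and a Lower Bound}
The components of $(\cV,\mathcal E\setminus\KD)$ are called \emph{clusters}. A line is \emph{active} if it joins two different clusters, and $\KH\subseteq\KD$ is the set of active lines. Let $\cQ$ be the multigraph whose vertices are the clusters and whose edges are the active lines. Let $\mb B$ be its incidence matrix and $\cL=\col(\mb B)\subseteq\R^{\KH}$. Under full deployment, $\cQ=\mathcal G$. Define
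\[
\sigma_j(\mb a)=(a_l/z^j_l)_{l\in\KH}.
\]

\begin{lemma}\label{le:par}
A scheme $\mb X$ is hidden at $\mb z^j$ if and only if, for some vector $\mb v$ indexed by the clusters,
\begin{equation}\label{eq:par}
x_l=\begin{cases}x_{0,l}+(\mb B\mb v)_l/z^j_l,&l\in\KH,\\ x_{0,l},&l\notin\KH.\end{cases}
\end{equation}
An attack $\mb a\in\cU$ passes this scheme if and only if $\sigma_j(\mb a)\circ\mb B\mb v\in\cL$.
\end{lemma}
\begin{IEEEproof}
A vector $\mb A\mb c$ vanishes outside $\KD$ exactly when $\mb c$ is constant on each cluster. Hence the vectors of $\cC$ supported on $\KD$ are the vectors of $\cL$, extended by zero. Since $\mb X_0\mb z^j\in\cC$, hiddenness means $(\mb X-\mb X_0)\mb z^j\in\cC$. By Assumption~\ref{as}, this is \eqref{eq:par}. Likewise, $\mb a$ passes exactly when $(\mb X-\mb X_0)\mb a\in\cC$, and this vector is $\sigma_j(\mb a)\circ\mb B\mb v$, extended by zero.
\end{IEEEproof}

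A hidden MMTD is thus described by $\mb p=(\mb p_1,\dots,\mb p_k)$, where stage $i$ uses $\mb v=\mb p_i$. Its attack space $\cS(\mb p)$ is the kernel of the map $\Phi_{\mb p}:\cU\to(\R^{\KH}/\cL)^k$ given by
\begin{equation}
\Phi_{\mb p}\mb a=\big(\sigma_{j(i)}(\mb a)\circ\mb B\mb p_i+\cL\big)_{i=1}^k .
\end{equation}
This map depends linearly on $\mb p$. In particular, $\cS(\varepsilon\mb p)=\cS(\mb p)$ for $\varepsilon\ne0$. We may therefore ignore the limit $\tau$ and rescale $\mb p$ at the end.

For $F\subseteq\KH$, let $r(F)=\dim\cL|_F$. This is the size of a spanning forest of $F$ in $\cQ$. For a partition $\cP$ of $\KH$, put
\[
\cL_{\cP}=\bigoplus_{F\in\cP}\cL|_F,\qquad
\lambda(\cP)=\sum_{F\in\cP}r(F)-r(\KH).
\]
Then $\cL\subseteq\cL_{\cP}$ and $\lambda(\cP)=\dim(\cL_{\cP}/\cL)$. The space $\cL_{\cP}^\perp$ is the sum of the cycle spaces of the parts. It contains the signed vector of a cycle exactly when that cycle lies in one part. Thus $\lambda(\cP)$ counts the independent loops of $\cQ$ that are not generated inside the parts.

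\begin{definition}
For a tuple $\Pi=(\cP_1,\dots,\cP_q)$ of partitions of $\KH$, let $\cU_\Pi$ be the space of all $\mb a\in\cU$ such that, for every $j$, the vector $\sigma_j(\mb a)$ is constant on each part of $\cP_j$. The \emph{value} of $\Pi$ is
\[
\val(\Pi)=\dim\cU_\Pi-\sum_{j=1}^qk_j\lambda(\cP_j).
\]
\end{definition}

\begin{lemma}\label{le:low}
For all $\mb p$ and $\Pi$, we have $\dim\cS(\mb p)\ge\val(\Pi)$. Equality holds if $\cS(\mb p)\subseteq\cU_\Pi$ and $\Phi_{\mb p}(\cU_\Pi)$ contains
\[
\mathcal N_\Pi=\bigoplus_{i=1}^k\cL_{\cP_{j(i)}}/\cL .
\]
\end{lemma}
\begin{IEEEproof}
If $\mb s$ is constant on each part of $\cP$ and $\mb y\in\cL$, then $\mb s\circ\mb y\in\cL_{\cP}$. Hence $\Phi_{\mb p}$ maps $\cU_\Pi$ into $\mathcal N_\Pi$, which has dimension $\sum_jk_j\lambda(\cP_j)$. Both claims follow from rank--nullity for this restriction.
\end{IEEEproof}

\subsection{Exact Capability with Two or More Stages}
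For $\mb s\in\R^{\KH}$, let
\[
\mb M(\mb s)=[\,\mb B\ \ \diag(\mb s)\mb B\,].
\]
Its rows are indexed by $\KH$, and its column space is $\cL+\mb s\circ\cL$. A \emph{circuit} of $\mb M(\mb s)$ is a minimal linearly dependent set of rows. The next lemma shows that, with two stages available, a circuit on which $\mb s$ is not constant can be destroyed by changing one parameter.

\begin{lemma}\label{le:two}
Let $\mb y_1,\mb y_2\in\cL$ satisfy $\mb s\circ\mb y_1,\mb s\circ\mb y_2\in\cL$. Let $F$ be a circuit of $\mb M(\mb s)$ on which $\mb s$ is not constant. Then there is a pair $(\mb d_1,\mb d_2)$ of the form $(\mb b,\mb 0)$ or $(\mb 0,\mb b)$, with $\mb b$ a column of $\mb B$, such that no differentiable curve $\mb s(t)$ with $\mb s(0)=\mb s$ has both of the following properties for all $t$ near $0$:
\begin{itemize}
\item[(a)] $\mb s(t)\circ(\mb y_h+t\mb d_h)\in\cL$ for $h=1,2$;
\item[(b)] the rows $F$ of $\mb M(\mb s(t))$ are dependent.
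\end{itemize}
\end{lemma}
\begin{IEEEproof}
Restrict all vectors to $F$, and write $\cL'=\cL|_F$ and $r=r(F)$. Since $F$ is a circuit,
\[
\cL'+\mb s\circ\cL'=\om^\perp
\]
for some $\om\in\R^F$ with no zero entry. Let
\[
\mathcal K=\{\mb y\in\cL':\mb s\circ\mb y\in\cL'\},\qquad\nu=\dim\mathcal K .
\]
Multiplication by $\mb s$ maps $\cL'$ onto $\om^\perp/\cL'$ with kernel $\mathcal K$. Therefore $\nu=2r-|F|+1$.

Let $\mathcal T$ be the space of all $(\mb u,\mb e_1,\mb e_2)\in\R^F\times\cL'\times\cL'$ with
\begin{align}
&\om^{\mathsf T}(\mb u\circ\mb y)=0\quad\text{for all }\mb y\in\mathcal K,\label{eq:t1}\\
&\mb u\circ\mb y_h+\mb s\circ\mb e_h\in\cL'\quad\text{for }h=1,2.\label{eq:t2}
\end{align}
As $\om$ has no zero entry, the solutions $\mb u$ of \eqref{eq:t1} form a space of dimension $|F|-\nu$. For each of them, $\mb u\circ\mb y_h\in\om^\perp$, because $\mb y_h\in\mathcal K$. So \eqref{eq:t2} has a solution $\mb e_h$, unique modulo $\mathcal K$. It follows that
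\[
\dim\mathcal T=(|F|-\nu)+2\nu=2r+1 .
\]
The triples $(\mb 1,\mb 0,\mb 0)$ and $(\mb s,\mb 0,\mb 0)$ lie in $\mathcal T$. They are independent, since $\mb s$ is not constant on $F$. Hence the projection of $\mathcal T$ to $\cL'\times\cL'$ has dimension at most $2r-1$. The restricted pairs $(\mb b,\mb 0)$ and $(\mb 0,\mb b)$ span $\cL'\times\cL'$, so one of them lies outside this projection. Take it as $(\mb d_1,\mb d_2)$.

Suppose that a curve satisfies (a) and (b), and put $\mb u=\dot{\mb s}(0)$. Differentiating (a) gives \eqref{eq:t2} with $\mb e_h=\mb d_h$. By (b) and continuity, the rows $F$ have rank exactly $|F|-1$ near $t=0$. Cramer's rule then gives a differentiable $\om(t)$, with $\om(0)=\om$, that is orthogonal to $\cL'$ and to $\mb s(t)\circ\cL'$. For $\mb y\in\mathcal K$, differentiation yields
\[
\dot{\om}(0)^{\mathsf T}(\mb s\circ\mb y)+\om^{\mathsf T}(\mb u\circ\mb y)=0 .
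\]
The first term is zero, since $\dot{\om}(0)\perp\cL'$ and $\mb s\circ\mb y\in\cL'$. Thus \eqref{eq:t1} holds and $(\mb u,\mb d_1,\mb d_2)\in\mathcal T$, a contradiction.
\end{IEEEproof}

We next give a local condition that implies optimality. It will serve for both the main theorem and the algorithm. Fix bases of $\cU$ and $\R^{\KH}/\cL$, so that $\Phi_{\mb p}$ is a matrix with entries linear in $\mb p$. A \emph{pivot} of a matrix is a nonsingular square submatrix whose order equals the rank. The empty determinant is $1$.

A \emph{configuration} consists of the following choices.
\begin{itemize}
\item A vector $\mb p$ and a pivot of $\Phi_{\mb p}$, of order $\rho$ and with determinant $\pi_0$.
\item A vector $\boldsymbol\xi\in\R^{\dim\cU-\rho}$. Put $\mb w=(\mb p,\boldsymbol\xi)$. Let $\mb a(\mb w)$ be $\pi_0$ times the unique vector of $\cU$ that has non-pivot coordinates $\boldsymbol\xi$ and is annihilated by the pivot rows. Put $\mb s_j=\sigma_j(\mb a(\mb w))$.
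\item For each $j$, a pivot of $\mb M(\mb s_j)$, with row set $J_j$ and determinant $\pi_j$.
\end{itemize}
With the positions of the pivots held fixed, Cramer's rule shows that $\mb a(\mb w)$ is polynomial in $\mb w$. It is linear in $\boldsymbol\xi$ and has degree at most $\rho$ in $\mb p$. Whenever $\pi_0\ne0$ and $\Phi_{\mb p}$ has rank $\rho$, the map $\boldsymbol\xi\mapsto\mb a(\mb p,\boldsymbol\xi)$ is an isomorphism onto $\cS(\mb p)$.

The \emph{tests} of the configuration are these polynomials in $\mb w$:
\begin{itemize}
\item[T1:] the minors of $\Phi_{\mb p}$ of order $\rho+1$;
\item[T2:] the differences $s_{j,l}-s_{j,l'}$, for $l<l'$ in $\KH$;
\item[T3:] the minors of $\mb M(\mb s_j)$ of order $|J_j|+1$;
\item[T4:] the minors obtained from $\pi_j$, $j\ge1$, by replacing one row in $J_j$ with one row outside $J_j$.
\end{itemize}

\begin{definition}
An \emph{axis} is a line through $\mb w$ on which only one coordinate varies. A configuration is \emph{stationary} if every test that vanishes at $\mb w$ vanishes identically on every axis.
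\end{definition}

\begin{lemma}\label{le:stat}
Let $k_j\ge2$ for all $j$. In a stationary configuration, let $\cP_j$ be the partition of $\KH$ into the level sets of $\mb s_j$, and let $\Pi=(\cP_1,\dots,\cP_q)$. Then $\dim\cS(\mb p)=\val(\Pi)$.
\end{lemma}
\begin{IEEEproof}
Each row of $\mb M(\mb s_j)$ outside $J_j$ is a unique combination of the rows in $J_j$. Together with the rows that have nonzero coefficients, it forms a \emph{fundamental circuit}. Up to sign, the coefficients are tests T4 divided by $\pi_j$.

Move along any axis, with parameter $t$ near $0$. The determinants $\pi_0,\dots,\pi_q$ stay nonzero. By stationarity for T1, we have $\mb a(\mb w(t))\in\cS(\mb p(t))$. By T2, we have $\mb a(\mb w(t))\in\cU_\Pi$. By T3 and T4, each $J_j$ remains a row basis and each fundamental circuit remains dependent. We use these facts in three steps.

\textit{Step 1.} The vector $\mb a(\mb w)$ is linear in $\boldsymbol\xi$ and stays in $\cU_\Pi$ on every $\boldsymbol\xi$-axis. Its partial derivatives in $\boldsymbol\xi$ therefore lie in $\cU_\Pi$. They span $\cS(\mb p)$, so $\cS(\mb p)\subseteq\cU_\Pi$.

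\textit{Step 2.} Consider the axis that changes $\mb B\mb p_i$ by $t\mb b$, where $\mb b$ is a column of $\mb B$. Differentiate $\Phi_{\mb p(t)}\mb a(\mb w(t))=\mb 0$ at $t=0$. The derivative $\dot{\mb a}$ lies in $\cU_\Pi$. The vector $-\Phi_{\mb p}\dot{\mb a}$ equals $\mb s_{j(i)}\circ\mb b+\cL$ in position $i$ and zero elsewhere. Letting $i$ and $\mb b$ vary, we obtain
\begin{equation}\label{eq:im}
\Phi_{\mb p}(\cU_\Pi)\supseteq\bigoplus_{i=1}^k(\cL+\mb s_{j(i)}\circ\cL)/\cL .
\end{equation}

\textit{Step 3.} Fix $j$ and two stages $i_1,i_2$ at $\mb z^j$, and put $\mb y_h=\mb B\mb p_{i_h}$. Let $F$ be a fundamental circuit of $\mb M(\mb s_j)$. Each pair $(\mb d_1,\mb d_2)$ allowed in Lemma~\ref{le:two} corresponds to an axis, and on that axis the curve $\mb s_j(\mb w(t))$ satisfies (a) and (b). Hence $\mb s_j$ is constant on $F$, so $F$ lies in one part of $\cP_j$.

The dependency vectors of the fundamental circuits form a basis of $(\cL+\mb s_j\circ\cL)^\perp$. Each is orthogonal to $\cL$ and supported in one part, so it is orthogonal to $\cL_{\cP_j}$. Thus $\cL_{\cP_j}\subseteq\cL+\mb s_j\circ\cL$. By \eqref{eq:im}, $\Phi_{\mb p}(\cU_\Pi)\supseteq\mathcal N_\Pi$. Step~1 and Lemma~\ref{le:low} now give the claim.
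\end{IEEEproof}

\begin{theorem}\label{th:main}
Consider any topology, deployment, subspace $\cU\subseteq\col(\mb H_0)$ and operating points satisfying Assumption~\ref{as}. If $k_j\ge2$ for all $j$, then
\begin{equation}\label{eq:main}
\DoA^*(k_1,\dots,k_q)=\max_{\Pi}\Big\{\dim\cU_\Pi-\sum_{j}k_j\lambda(\cP_j)\Big\}.
\end{equation}
Almost every $\mb p$ attains this value. In particular, a complete hidden MMTD of this type exists if and only if $\dim\cU_\Pi\le\sum_jk_j\lambda(\cP_j)$ for every $\Pi$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{le:low} gives ``$\ge$''. By Lemma~\ref{le:stat}, equality follows once a stationary configuration is found.

Take a pivot of $\Phi_{\mb p}$ at a point where the rank is largest. The tests T1 are then identically zero. Consider the finitely many polynomials consisting of $\pi_0$, the tests T2, and all minors of the matrices $\mb M(\mb s_j)$. Choose $\mb w$ so that each of them is either identically zero or nonzero at $\mb w$. Choose any pivots of the $\mb M(\mb s_j)$ there. Every test that vanishes at $\mb w$ is now identically zero, so the configuration is stationary.

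Finally, every $\mb p$ with $\pi_0(\mb p)\ne0$ has the largest rank and is optimal. The other vectors form a set of measure zero.
\end{IEEEproof}

\subsection{Condition for Complete Hidden MMTD}
Let $\mathcal B$ be the partition of $\KH$ into the blocks of $\cQ$, and put $\cU_\infty=\cU_{(\mathcal B,\dots,\mathcal B)}$. We call $\cU_\infty$ the \emph{floor} of the operating points used.

\begin{corollary}\label{co:floor}
The attack space of every hidden MMTD contains $\cU_\infty$. If all $k_j\ge2$, it can be reduced to $\cU_\infty$ if and only if
\begin{equation}\label{eq:stages}
\sum_jk_j\lambda(\cP_j)\ge\dim\cU_\Pi-\dim\cU_\infty\quad\text{for all }\Pi .
\end{equation}
This holds whenever all $k_j\ge\max\{2,n\}$.
\end{corollary}
\begin{IEEEproof}
We have $\lambda(\cP)=0$ exactly when every cycle of $\cQ$ lies in one part, that is, when every part is a union of blocks. Hence $\mathcal N_{(\mathcal B,\dots,\mathcal B)}=\{\mb 0\}$, and $\Phi_{\mb p}$ vanishes on $\cU_\infty$. Theorem~\ref{th:main} gives the criterion \eqref{eq:stages}. For the last claim, if all $\lambda(\cP_j)=0$, then $\cU_\Pi\subseteq\cU_\infty$. Otherwise the left side of \eqref{eq:stages} is at least $n\ge\dim\cU_\Pi$.
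\end{IEEEproof}

For $q=1$ and $\cU=\col(\mb H_0)$, the floor contains $\mb z^1$. This is the incompleteness found in \cite{tian}. A second operating point can remove it. Let $r_{\mathcal G}(F)$ be the size of a spanning forest of $F$ in $\mathcal G$.

\begin{theorem}\label{th:complete}
Let $\cU=\col(\mb H_0)$. Let $\mb z^1,\mb z^2$ satisfy Assumption~\ref{as}, and suppose that they are not proportional on any block of $\cQ$ with more than one line. Then the least $\DoA$ of a hidden MMTD at these two points is
\[
n-r_{\mathcal G}(\KH\setminus\Ksc).
\]
It is attained by reaching the floor of $\mb z^1$ and adding one stage at $\mb z^2$. A complete hidden MMTD exists if and only if $\mathcal G$ has no single-line cut and $\KH$ contains a spanning tree of $\mathcal G$.
\end{theorem}
\begin{IEEEproof}
An active line is a block of $\cQ$ by itself exactly when its unit vector lies in $\cL$. By the proof of Lemma~\ref{le:par}, this means that the line is in $\Ksc$. On any other block, a vector that is a multiple of both $\mb z^1$ and $\mb z^2$ is zero. So the floor of the two points consists of the attacks $\mb X_0^{-1}\mb A\mb c$ that vanish on $\KH\setminus\Ksc$. Its dimension is $n-r_{\mathcal G}(\KH\setminus\Ksc)$, and by Corollary~\ref{co:floor} no hidden MMTD does better.

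Run stages at $\mb z^1$ that reach the floor of $\mb z^1$. These exist by Corollary~\ref{co:floor}. A surviving attack satisfies $\mb a|_F=\alpha_F\mb z^1|_F$ on each block $F$. Let $|F|>1$. The vector $\mb s=\sigma_2(\mb z^1)$ differs on two lines of $F$. Let $\boldsymbol\gamma$ be the signed vector of a cycle of $\cQ$ through both. Then $\mb s\circ\boldsymbol\gamma$ is supported on this cycle and is not a multiple of $\boldsymbol\gamma$, so it is not in $\cL^\perp$. Hence $\boldsymbol\gamma^{\mathsf T}(\mb s\circ\mb B\mb v)\ne0$ for all $\mb v$ outside a hyperplane.

Choose a small $\mb v$ that avoids these hyperplanes for all such blocks, and run the corresponding stage at $\mb z^2$. If $\mb a$ survives it, then
\[
0=\boldsymbol\gamma^{\mathsf T}(\sigma_2(\mb a)\circ\mb B\mb v)=\alpha_F\,\boldsymbol\gamma^{\mathsf T}(\mb s\circ\mb B\mb v),
\]
so $\alpha_F=0$. The floor of the two points is reached.

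The value is zero exactly when $\KH\setminus\Ksc$ contains a spanning tree. Every spanning tree contains $\Ksc$, which gives the last claim.
\end{IEEEproof}

If $\mathcal G$ has no parallel lines, any two rows of $\mb A$ are independent. The hypotheses on $\mb z^1,\mb z^2$ then hold for almost every pair of operating points. Under full deployment $\KH=\mathcal E$, and the condition reduces to the absence of single-line cuts. For such grids, the conclusion of \cite[Theorem~1]{mmtd} therefore remains true when every stage is required to be hidden.

\subsection{Number of Stages under Full D-FACTS Deployment}
An explicit condition on the operating point makes \eqref{eq:main} purely topological. The resulting count is that of \cite{whiteley}, which covers generic angles. Here the angles need only be distinct. We write $\cV(F)$ for the set of buses incident with $F$.

\begin{theorem}\label{th:top}
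Let $\KD=\mathcal E$, $\cU=\col(\mb H_0)$ and $q=1$, and let the bus angles $\bth$ be pairwise distinct. For $k\ge2$,
\begin{equation}\label{eq:top}
\DoA^*(k)=\max_{\cP}\big\{|\cP|-(k+1)\lambda(\cP)\big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Here $\cL=\cC$. Let $\Psi$ send each vector $\mb s$ that is constant on the parts of $\cP$ to $\mb s\circ\mb A\bth+\cL\in\cL_{\cP}/\cL$. The map $\sigma_1$ identifies $\cU_{\cP}$ with $\ker\Psi$. Thus $\dim\cU_{\cP}\ge|\cP|-\lambda(\cP)$, with equality if $\Psi$ is onto. By Theorem~\ref{th:main}, it suffices to find a maximizer of $\val$ for which $\Psi$ is onto.

Splitting a part into its connected components preserves $\lambda$ and does not shrink $\cU_{\cP}$. So take a maximizer with connected parts, and suppose that $\Psi$ is not onto. Then some $\om\in\cL^\perp\setminus\cL_{\cP}^\perp$ is orthogonal to $\mb 1_F\circ\mb A\bth$ for every part $F$, where $\mb 1_F$ is the indicator vector of $F$. Put $\mb g_F=\mb A^{\mathsf T}(\mb 1_F\circ\om)$. These vectors sum to zero and are not all zero. Each $\mb g_F$ is supported in $\cV(F)$ and is orthogonal to $\mb 1$ and $\bth$.

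Let $h$ parts have $\mb g_F\ne\mb 0$. Let $W$ be the union of the supports of these vectors, and $I$ the sum of the sizes of the supports. The angles are distinct, so each support has at least three buses and $I\ge3h$. The vectors sum to zero, so $I\ge2|W|$. Merge the $h$ parts into one part $F^*$. Each of them has $r(F)=|\cV(F)|-1$, while $r(F^*)\le|\cV(F^*)|-1$. Hence $\lambda$ drops by at least
\[
I-|W|-h+1\ge I/2-h+1\ge h/2+1 .
\]
The dimension of $\cU_{\cP}$ drops by at most $h-1$. As $k\ge2$, the value strictly increases, a contradiction.
\end{IEEEproof}

The next proof adapts the counting argument of Lov\'asz and Yemini \cite{ly}. Connectivity means vertex connectivity.

\begin{corollary}\label{co:conn}
Under the hypotheses of Theorem~\ref{th:top}, $\DoA^*(4)=1$ if $\mathcal G$ is 3-connected, and $\DoA^*(2)=1$ if $\mathcal G$ is 4-connected. In both cases, one further hidden stage gives a complete MMTD. It can be run at any operating point that has no zero flow and is not proportional to $\mb z^1$.
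\end{corollary}
\begin{IEEEproof}
Let $(\kappa,d)$ be $(3,5)$ or $(4,3)$, respectively. The partition with one part contributes $1$ to \eqref{eq:top}. We show that $|\cP|-d\lambda(\cP)\le1$ for all $\cP$. As before, we may assume that the parts are connected. If one part meets every bus, then $\lambda(\cP)\ge|\cP|-1$, which suffices.

Otherwise let $W$ be the set of buses that meet at least two parts, and put $n_F=|\cV(F)\cap W|$. Then
\[
\lambda(\cP)=\sum_Fn_F-|W|-|\cP|+1 .
\]
Either $n_F=|\cV(F)|\ge2$, or $\cV(F)\cap W$ separates $\mathcal G$ and $n_F\ge\kappa$. Every $v\in W$ meets at least two parts and has at least $\kappa$ neighbors. Hence the numbers $n_F-1$ of the parts at $v$ sum to at least $\kappa$.

Put $\psi(t)=d-(d+1)/t$, an increasing function. We claim that the numbers $\psi(n_F)$ of the parts at $v$ sum to at least $d$. With three or more parts, this follows from $3\psi(2)\ge d$. With two parts and $d=5$, the sum is at least $\psi(2)+\psi(3)=5$. With two parts and $d=3$, it is at least $\min\{\psi(2)+\psi(4),2\psi(3)\}=3$.

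Summing over $W$ gives $\sum_F(dn_F-d-1)\ge d|W|$. Thus $d\lambda(\cP)\ge|\cP|+d$, as required. The last claim follows from Theorem~\ref{th:complete}, since $\mathcal G$ is a single block.
\end{IEEEproof}

\section{Implementation of Hidden MMTD}\label{s:impl}

\subsection{System Model with Hidden MMTD}
The stages for $\mb z^j$ are run during a short interval in which the injections are steady. The reactances then return to $\mb X_0$, so a scheme is never used at flows for which it was not designed. As in the attack model of \cite{mmtd}, the attacker holds $\mb a$ while the base matrix $\mb H_0$ is in force. This hypothesis is essential for completeness. An attacker who always injects a multiple of the current flow vector passes every hidden scheme.

\subsection{Search Algorithm for an Optimal Strategy}
By Theorem~\ref{th:main}, a vector $\mb p$ drawn from any density is optimal with probability one. Algorithm~\ref{al} needs no randomness and also returns a certificate. Changing one entry at a time under a refined rank potential is an idea of Geelen \cite{geelen}.

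Put $N=4qm^4$. The \emph{score} of a configuration is
\[
\Big(\rho,\ \#\{\text{nonzero T2}\},\ \sum_j|J_j|,\ \#\{\text{nonzero T4}\}\Big),
\]
where tests are evaluated at $\mb w$. Scores are compared lexicographically. A \emph{move} replaces one entry of $\mb w$ by an element of $\{0,\dots,N\}$ in such a way that $\pi_0,\dots,\pi_q$ remain nonzero. If the rank of $\Phi_{\mb p}$ rises, all pivots are chosen afresh, with $\boldsymbol\xi=\mb 0$. Otherwise a pivot is replaced only if the rank of its matrix has risen.

\begin{algorithm}[t]
\caption{Optimal Hidden MMTD Search}\label{al}
\begin{algorithmic}[1]
\REQUIRE $\mathcal G$, $\KD$, $\mb X_0$, $\tau$, a basis of $\cU$, and all $\mb z^j$ and $k_j\ge2$
\STATE Form a configuration with $\mb w=\mb 0$
\WHILE{some move increases the score}
\STATE Make such a move
\ENDWHILE
\STATE Let $\Pi$ consist of the level-set partitions of the $\mb s_j$
\STATE Scale $\mb p$ so that the schemes \eqref{eq:par} respect the limit $\tau$
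\STATE Return these schemes and $\Pi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
Under the hypotheses of Theorem~\ref{th:main}, Algorithm~\ref{al} returns an optimal hidden MMTD and a tuple $\Pi$ with $\DoA=\val(\Pi)$. For rational data, its running time is polynomial in the input length and $k$.
\end{theorem}
\begin{IEEEproof}
Either $\mb a(\mb w)$ is identically zero, or its degree is at most $\rho+1\le\dim\cU\le m$. So all tests and pivot determinants have degree at most $m^2$.

Suppose that a configuration is not stationary. Then some test $g$ vanishes at $\mb w$ but not identically on some axis. Multiply $g$ by $\pi_0,\dots,\pi_q$ and by all tests T2 and T4 that are nonzero at $\mb w$. There are at most $2+q+qm^2\le4qm^2$ factors. On the axis, the product is thus a nonzero polynomial of degree at most $N$. It is nonzero at some element of $\{0,\dots,N\}$, which defines a move.

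If this move raises the rank of $\Phi_{\mb p}$, it raises the score. If not, the pivot of $\Phi_{\mb p}$ is kept, and the second and third entries of the score do not decrease. If neither increases, then all pivots are kept and $g$ must be of type T4, so the fourth entry increases. Hence the algorithm stops only at a stationary configuration. Lemmas~\ref{le:stat} and~\ref{le:low} show that its output is optimal.

The score takes $O(q^3m^6)$ values. Each iteration examines at most $(k(n+1)+n)(N+1)$ moves. The entries of $\mb w$ always lie in $\{0,\dots,N\}$, so each score is computed by exact linear algebra on numbers of polynomial length. The minors T1 and T3 need not be listed, since the score uses only the ranks.
\end{IEEEproof}

For $q=1$, running the search for $k=2,\dots,\max\{2,n\}$ finds the least $k\ge2$ that reaches the floor.

\section{Examples and Discussion}\label{s:ex}
The following values are derived exactly, without simulation. All examples have full deployment and $\cU=\col(\mb H_0)$.

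\subsection{The IEEE 14-bus System}
Take the 14-bus topology \cite{matpower} at an operating point with distinct angles. Bus~8 is exempt from this condition, because it is attached only by the single-line cut 7--8. Let $k\ge2$.

If a triangle meets several parts, merging them lowers $|\cP|$ by at most $2$ and $\lambda$ by at least $1$. So a maximizer of \eqref{eq:top} keeps each triangle in one part. It is therefore a coarsening of the partition $\cP_0$ whose parts are the seven lines among buses 1--5, the triangles on $\{4,7,9\}$ and $\{6,12,13\}$, and the seven remaining lines taken singly. We have $|\cP_0|=10$ and $\lambda(\cP_0)=2$, so $\cP_0$ contributes $8-2k$.

Apart from line 7--8, the parts of $\cP_0$ form three chains between buses 6 and 9, with three parts each. A coarsening with $\lambda=1$ must merge two whole chains. It has at most five parts and contributes at most $4-k$. For $\lambda=0$ the best partition consists of the two blocks. Hence
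\[
\DoA^*(k)=\max\{8-2k,\,2\}.
\]
Exactly three hidden stages are needed to reach the floor. By Theorem~\ref{th:complete}, a fourth stage at almost any other operating point gives $\DoA=1$. This is also the best value for unrestricted MMTD \cite{mmtd}.

\subsection{Sharpness for 3-connected Grids}
Start from a 3-connected cubic graph on $h\ge12$ vertices and replace each vertex by a triangle. The resulting cubic graph is 3-connected. Take as parts the $h$ triangles and the $3h/2$ other lines. Then $\lambda=h/2+1$, and \eqref{eq:top} gives $\DoA^*(3)\ge h/2-4\ge2$. So the four stages at the first operating point in Corollary~\ref{co:conn} cannot be reduced to three.

\subsection{Failure of the Formula for One Stage}
The next example rests on the classical infinitesimal flexibility of $K_{3,3}$ with its vertices on a conic \cite{br}.

\begin{proposition}\label{pr:one}
Let $\mathcal G=K_{3,3}$ have unit reactances, with angle $1$ on the left side and $0$ on the right. For $q=k=1$, the right side of \eqref{eq:main} equals $1$, but $\DoA^*(1)\ge2$.
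\end{proposition}
\begin{IEEEproof}
Orient the lines from left to right, so that $\mb z^1=\mb 1$. The space $\cU$ consists of the vectors $a_{uv}=c_u-c_v$. It contains $\mb 1$ and the vector $a_{uv}=p_u+p_v$. Both lie in $\cS(\mb p)$, since $(p_u+p_v)(p_u-p_v)=p_u^2-p_v^2$. They are independent for almost every $\mb p$. By continuity of minors, $\dim\cS(\mb p)\ge2$ for every $\mb p$.

To maximize $\val$, we may split each part into its blocks, which preserves $\lambda$ and does not shrink $\cU_{\cP}$. A block with more than one line has at least two buses on each side, each of degree at least two in the block. Two such parts would share a bus of degree at least four, so there is at most one. If there is none, the value is $5-4=1$. If there is one, with $\alpha$ left and $\beta$ right buses, then $\dim\cU_{\cP}=7-\alpha-\beta$ and $\lambda\ge\alpha+\beta+3-\alpha\beta$. The value is then at most $(\alpha-2)(\beta-2)\le1$.
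\end{IEEEproof}

\section{Conclusion and Future Work}\label{s:con}
For persistent attacks in the noiseless, flow-metered DC model, we have determined the best detection capability of hidden MMTD and shown how to attain it in polynomial time. These results require nonzero flows on equipped lines and at least two stages per operating point. For fully equipped grids without parallel lines, almost every pair of operating points allows complete hidden defense under the same topological condition as unrestricted MMTD.

A formula for one hidden stage at an arbitrary operating point remains open, as does the case of zero flows on equipped lines that lie on cycles. Our results concern the dimension of the attack space. They do not bound detection probabilities under noise or in the AC model.

\begin{thebibliography}{99}
\bibitem{liu} Y. Liu, P. Ning, and M. K. Reiter, ``False data injection attacks against state estimation in electric power grids,'' \emph{ACM Trans. Inf. Syst. Secur.}, vol. 14, no. 1, 2011.
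\bibitem{mmtd} J. Wang, J. Tian, Y. Liu, X. Guan, D. Yang, and T. Liu, ``Multi-stage moving target defense: A security-enhanced D-FACTS implementation approach,'' arXiv:2206.01051, 2022.
\bibitem{tian} J. Tian, R. Tan, X. Guan, and T. Liu, ``Enhanced hidden moving target defense in smart grids,'' \emph{IEEE Trans. Smart Grid}, vol. 10, no. 2, 2019.
\bibitem{mhmtd} J. Wang \emph{et al.}, ``On stealthiness and effectiveness of moving target defense in smart grids,'' \emph{IEEE Trans. Ind. Informat.}, 2025.
\bibitem{zhang} Z. Zhang, R. Deng, D. K. Y. Yau, P. Cheng, and J. Chen, ``On hiddenness of moving target defense against false data injection attacks on power grid,'' \emph{ACM Trans. Cyber-Phys. Syst.}, vol. 4, no. 3, 2020.
\bibitem{liuwu} B. Liu and H. Wu, ``Optimal planning and operation of hidden moving target defense for maximal detection effectiveness,'' \emph{IEEE Trans. Smart Grid}, vol. 12, no. 5, 2021.
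\bibitem{whiteley} W. Whiteley, ``Some matroids from discrete applied geometry,'' in \emph{Matroid Theory}, Contemp. Math., vol. 197, 1996.
\bibitem{ly} L. Lov\'asz and Y. Yemini, ``On generic rigidity in the plane,'' \emph{SIAM J. Algebraic Discrete Methods}, vol. 3, no. 1, 1982.
\bibitem{tanigawa} S. Tanigawa, ``Generic rigidity matroids with Dilworth truncations,'' arXiv:1010.5699, 2010.
\bibitem{bernstein} D. I. Bernstein, ``Generic symmetry-forced infinitesimal rigidity: Translations and rotations,'' \emph{SIAM J. Appl. Algebra Geom.}, vol. 6, no. 2, 2022.
\bibitem{adt} D. Antolini, S. Dewar, and S. Tanigawa, ``Dilworth truncations and Hadamard products of linear spaces,'' arXiv:2508.04798, 2025.
\bibitem{geelen} J. F. Geelen, ``Maximum rank matrix completion,'' \emph{Linear Algebra Appl.}, vol. 288, 1999.
\bibitem{matpower} R. D. Zimmerman, C. E. Murillo-S\'anchez, and R. J. Thomas, ``MATPOWER: Steady-state operations, planning, and analysis tools for power systems research and education,'' \emph{IEEE Trans. Power Syst.}, vol. 26, no. 1, 2011.
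\bibitem{br} E. D. Bolker and B. Roth, ``When is a bipartite graph a rigid framework?'' \emph{Pacific J. Math.}, vol. 90, no. 1, 1980.
\end{thebibliography}

\end{document}
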